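# Lossy Computation over a Long Cascade: The First-Order Rate Region for Functions of Partial Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade of $m$ encoders passes one message per link toward a decoder, which estimates a function of all the sources. We determine the rate-distortion region to first order as $m\to\infty$, with no limit on blocklength. The sources are vectors of finite variance that form a finite-state hidden Markov chain along the cascade. The distortion is any bounded, almost everywhere equicontinuous function of the rescaled partial sums. The relevant rates are of order $\ln m$, and the limiting distortion is the value of a control problem. An observer chooses adaptively which components of a Brownian motion to watch, and each watched component costs $\frac12\ln m$ nats per link. For a function of a scalar sum under a sum-rate constraint, this is an optimal stopping problem. It gives the exact leading constant for computing a majority.

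For the normalized sum of i.i.d. Gaussian sources under squared error we also prove a nonasymptotic result. For every $m\ge2$ and $0<D<1$, the optimal rate per link is within 7 nats of $\frac{1-D}{2}\ln\big(m(\ln m+1/D)\big)$.

## I. Introduction

When a statistic is collected through a network, each relay must merge what it hears with what it sees. Cuff, Su and El Gamal [1] isolated this difficulty in a cascade of two encoders, with a view to larger networks. They gave inner and outer bounds for an arbitrary distortion function, and identified two competing tactics, forwarding and recompressing. Their bounds leave the two-encoder region undetermined in general (see also [2, Sec. 21.4]).

This paper shows that a long cascade admits a matching pair of bounds for a broad class of distortion functions.

As an example, let each of $m$ nodes hold a fair vote, and let the decoder guess the majority. Many independent elections may be coded together. Passing the running tally costs about $\frac12\ln m$ nats per link. Forwarding a finished verdict costs almost nothing on this scale. A natural scheme therefore counts until the outcome is clear enough, and forwards from then on. This is a sequential test in the spirit of Wald [3]. We prove that, to first order in the sum-rate, no block code beats the best such test.

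In general, a code acts like an observer who chooses which increments of a Brownian motion to watch. Theorem 2.1 makes this exact in the limit $m\to\infty$. It covers hidden Markov vector sources, bounded and almost everywhere equicontinuous distortion functions of the partial-sum path, and any continuous positive profile of rates on the scale $\ln m$.

Earlier work on long cascades concerns small distortion or orders of growth. Su and El Gamal [4] gave cut-set bounds for Gaussian averaging. On a cascade at fixed normalized distortion $D$, a cut-set bound is at most $\frac12\ln(1/D)$ per link. Yang, Grover and Kar [5] showed that mean squared errors accumulate along a tree, an identity that we use. Their converse is asymptotically tight at high resolution, but its error term grows with $mD$.

The closest work is on streaming algorithms. Braverman, Garg and Woodruff [6] proved that computing the majority of $m$ random bits with a sufficiently small constant error needs $\Omega(\log m)$ bits of memory. They used a tradeoff between information and variance reduction, and also proved a direct sum theorem. The multi-pass case is treated in [7]. Proposition 4.3 is a Gaussian counterpart of their tradeoff, with the sharp constant and a different proof. To our knowledge, the reduction of general distortion functions to a control problem is new.

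Sections III and IV prove the inner and outer bounds. Section V treats special cases. For the i.i.d. Gaussian sum it finds the rate per link up to an absolute constant, at every length and distortion. This reveals a second unbounded term, $\frac{1-D}{2}\ln\ln m$. We do not determine the exact region for any fixed $m\geq 2$.

## II. Problem Specifics

Let $(\Theta_k)$ be a stationary, irreducible, aperiodic Markov chain on a finite set. Given this chain, the sources $X_k\in\mathbb R^d$ are independent, and the law of $X_k$ depends only on $\Theta_k$. The i.i.d. case is included. We assume
$$EX_k=0,\qquad E|X_k|^2<\infty,\qquad \operatorname{Cov}\Big(m^{-1/2}\sum_{k\le m}X_k\Big)\to I .$$
Any nonsingular limiting covariance can be normalized in this way.

Let $\omega_m$ be the polygonal path with $\omega_m(k/m)=m^{-1/2}\sum_{j\le k}X_j$. We use two standard facts.

- **Mixing.** Square-integrable functions of the past and of the future of $(\Theta_k,X_k)$, separated by $j$ positions, have correlation at most $c\beta^j$, where $\beta<1$.
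- **Invariance principle** [8, Sec. 20]. The path $\omega_m$ converges in law, in the uniform norm, to a standard $d$-dimensional Brownian motion $B$.

A code acts on $n$ independent copies of $(X_1,\dots,X_m)$, called letters. Encoder $k$ sends
$$M_k=f_k(M_{k-1},X_k^n),$$
which takes at most $e^{nR_k}$ values. The message $M_0$ is constant. The decoder maps $M_m$ to $Z^n\in\mathcal Z^n$, where $\mathcal Z$ is countable. Rates are in nats.

### A. Objective

The distortion is a Borel function $\rho(\omega,z)\in[0,1]$ of a continuous path and a reproduction. We assume that the family $\{\rho(\cdot,z)\}_{z}$ is equicontinuous at Wiener-almost every path. Examples are the error in guessing the sign of the sum, the error in deciding whether the path crosses a level, and a truncated distance between $\omega$ and a reproduced path.

Write $D_m(R_1,\dots,R_m)$ for the infimum, over all blocklengths and codes, of
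$$\frac1n\sum_{i=1}^nE\rho(\omega_{m,i},Z_i).$$
Since $\rho$ is bounded and codes can be concatenated, the excess-distortion criterion of [1] gives the same value.

### B. Rate-Distortion Region

A *policy* is a continuous $\mathbb R^d$-valued martingale $W$ on $[0,1]$, on any filtered probability space, such that
$$W_0=0,\qquad \langle W\rangle_x=\int_0^xA_y\,dy,\qquad 0\preceq A_y\preceq I .$$
One may think of $W$ as the watched part of a Brownian motion, and of $\operatorname{tr}A_x$ as the number of directions watched at position $x$.

For a possible value $v$ of $\langle W\rangle$, let $G_v$ be the centered Gaussian process with independent increments and $\operatorname{Cov}G_v(x)=xI-v(x)$. It represents the unwatched part. Define
$$g(w,v)=\inf_z E\rho(w+G_v,z),$$
and
$$D^*(r)=\inf\{Eg(W,\langle W\rangle):\ E\operatorname{tr}A_x\le r(x)\text{ for a.e. }x\},\tag{1}$$
$$D^*_\Sigma(b)=\inf\{Eg(W,\langle W\rangle):\ E\operatorname{tr}\langle W\rangle_1\le b\}.\tag{2}$$

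**Theorem 2.1.** *Let the source and distortion be as above.*

*(a) Let $r$ be continuous and positive on $[0,1]$, and let $R_k=\frac12r(k/m)\ln m$. Then*
$$\lim_{m\to\infty}D_m(R_1,\dots,R_m)=D^*(r).$$

*(b) For every $b>0$,*
$$\lim_{m\to\infty}\inf\Big\{D_m(R_1,\dots,R_m):\ \sum_kR_k\le\tfrac b2\,m\ln m\Big\}=D^*_\Sigma(b).$$

The theorem is the combination of Theorems 3.1 and 4.1. Both use the following simplification.

**Lemma 2.2.** *It suffices to prove these bounds when $\rho(\omega,z)$ is a function of $\omega(1/p),\dots,\omega(1)$ for some integer $p$, with derivatives up to third order bounded uniformly in $z$.*

*Proof.* Suppose $\sup_z|\rho-\rho'|\le e(\omega)$, where $e$ is bounded and continuous. Replacing $\rho$ by $\rho'$ changes the distortion of any code by at most $Ee(\omega_m)$, which tends to $Ee(B)$.

The value of any policy changes by at most $Ee(B)$. Indeed, realize $G_{\langle W\rangle}$ as $\int(I-A)^{1/2}dB'$ with an independent Brownian motion $B'$. Then $W+G_{\langle W\rangle}$ is a Brownian motion by Lévy's characterization.

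It remains to approximate $\rho$ with $Ee(B)$ small. The function $\rho$ lies between its $L$-Lipschitz envelopes
$$\inf_{\omega'}\{\rho(\omega',z)+L\|\omega-\omega'\|_\infty\},\qquad \sup_{\omega'}\{\rho(\omega',z)-L\|\omega-\omega'\|_\infty\}.$$
The supremum over $z$ of their difference is bounded and continuous. It tends to zero as $L\to\infty$ at every point of equicontinuity. So we may take $\rho$ Lipschitz. Next replace $\omega$ by its polygonal interpolation on a grid of mesh $1/p$. Finally, mollify in the $pd$ remaining variables. ∎

In Sections III and IV we take $\rho$ of this form. Then $g$ is a Lipschitz function of the values $w(j/p)$ and $v(j/p)$. For $v$, this holds because the Gaussian expectation of a function with bounded Hessian is Lipschitz in the covariance.

## III. General Inner Bound

The scheme uses both tactics of [1]. A message holds a few *live* counters, which every encoder updates, and a coarse record of finished counters, which is only forwarded. A live counter costs about $\frac12\ln m$ nats, and the whole record costs $o(\ln m)$. The record decides which counters are opened next.

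**Theorem 3.1 (Inner bound).** *In parts (a) and (b) of Theorem 2.1, the limit superior of the distortion is at most $D^*(r)$ and $D^*_\Sigma(b)$, respectively.*

*Proof.* Fix a feasible policy. On an extended probability space, $W=\int A^{1/2}dB$ for a Brownian motion $B$ [9, Sec. 3.4].

*Step 1: A finite policy.* Divide $[0,1]$ into $K$ equal intervals, where $p$ divides $K$. Put $A_1=0$. For $i\ge2$, let $A_i$ be $1-\epsilon$ times the average of $A$ over interval $i-1$, rounded to a finite set of symmetric matrices with rational eigenvalues in $[0,1]$. Let
$$Y_i=A_i^{1/2}(B_{i/K}-B_{(i-1)/K}).$$

Choose $\epsilon$ small, then $K$ large, then the rounding fine. The step process approximates $A$ in $L^1(dx\times P)$, so its square root approximates $A^{1/2}$ in $L^2$. By the Itô isometry, the partial sums of $Y_i$ and of $A_i/K$ approximate $W$ and $\langle W\rangle$ at the points $j/p$.

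The constraint now has slack. For some $\epsilon'>0$, in case (a) we have $E\operatorname{tr}A_i\le r(x)-2\epsilon'$ throughout interval $i$. In case (b) we have $K^{-1}\sum_iE\operatorname{tr}A_i\le b-2\epsilon'$.

Let $\hat Y_i=q(Y_i)$, where the quantizer $q$ has finite range and makes $\sum_iE|Y_i-\hat Y_i|$ small. Place its discontinuities on finitely many hyperplanes that miss the origin. These are null sets for every centered Gaussian law. Call $(A_i,\hat Y_i)_{i\le K}$ the record, and let $\pi_i$ be the conditional law of $A_i$ given the earlier record.

The following experiment generates a record with the same law. At stage $i$, draw $A_i$ from $\pi_i$. Then draw independent vectors
$$Y_i\sim\mathcal N(0,A_i/K),\qquad Y_i'\sim\mathcal N(0,(I-A_i)/K),\tag{3}$$
and record $q(Y_i)$. Let $Y_i+Y'_i$ be the increment of the path.

Let $\hat W$ and $\hat v$ be the partial sums of $\hat Y_i$ and $A_i/K$. The decoder picks a $z$ that nearly attains $g(\hat W,\hat v)$. Given the record, the $Y_i'$ are independent with the laws in (3). Since $\rho$ and $g$ are Lipschitz, the distortion in this experiment can be made arbitrarily close to $Eg(W,\langle W\rangle)$.

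*Step 2: Implementation for one letter.* Let $L$ be a common denominator of all the eigenvalues. Divide the cascade into $K$ segments and each segment into $L$ pieces, of nearly equal lengths.

The first encoder of segment $i$ draws $A_i=\sum_la_lu_lu_l^T$ from $\pi_i$, where the $u_l$ are orthonormal. It also draws a uniform cyclic shift of the pieces. Direction $u_l$ is live on the first $a_lL$ pieces in the shifted order. At every encoder of the segment, the expected number of live directions is thus $E\operatorname{tr}A_i$.

Put $\Delta=1/\ln m$. Within a piece, for each live direction $u$, encoder $k$ adds the integer nearest to $\langle u,X_k\rangle/\Delta$ to a counter. At the end of the piece, the counter is centered by its deterministic mean for that direction and multiplied by $\Delta/\sqrt m$. It is then rounded to a multiple of $\Delta$ and frozen. At the end of the segment, the frozen values are multiplied by their directions and added. Applying $q$ to the total gives $\hat Y_i$.

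By mixing, the centered rounding errors in a piece have total variance $O(m\Delta^2)$. Hence each frozen value differs from the projected increment of $\omega_m$ by a quantity that tends to zero in probability. This holds simultaneously for the finitely many possible directions.

The $KL$ increments of $\omega_m$ converge jointly to independent Gaussians. In the limit, the sums of the live and of the remaining projections in segment $i$ have the conditional law (3). By the continuous mapping theorem, the distortion converges to that of the experiment.

*Step 3: Rates.* The state sent by encoder $k$ consists of the live counters, the frozen values, and all matrices and shifts drawn so far. The matrices and shifts have entropy $O(1)$.

Describe each centered integer $j$ using the distribution proportional to $e^{-|j|/\sigma}$. For $\sigma\ge1$ this costs at most $\ln\sigma+|j|/\sigma+O(1)$ nats. Take $\sigma=\sqrt m\ln m$ for a live counter, and $\sigma=\ln m$ for a frozen value measured in units of $\Delta$. In both cases $E|j|/\sigma=O(1)$, even after summing over all possible directions. The state therefore has entropy at most
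$$\tfrac12(E\operatorname{tr}A_i)\ln m+O(\ln\ln m).$$

Run the scheme independently on $n$ letters. Each encoder compresses its $n$ states losslessly at rate $\frac12(E\operatorname{tr}A_i+\epsilon')\ln m$. For fixed large $m$, the probability that any encoder fails tends to zero as $n\to\infty$. These rates satisfy the constraint. Finally, fix the encoders' random choices at values that do not increase the distortion. ∎

## IV. General Outer Bound

**Theorem 4.1 (Outer bound).** *In parts (a) and (b) of Theorem 2.1, the limit inferior of the distortion is at least $D^*(r)$ and $D^*_\Sigma(b)$, respectively.*

The proof reveals to the decoder the messages on a few widely spaced links. A Gaussian inequality limits the variance that these messages explain in each segment. The unexplained parts are conditionally independent, so they add up to Gaussian noise. In this way a bound on second moments controls every distortion function.

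### A. A Gaussian Inequality

In this subsection $X_1,\dots,X_m$ are independent $\mathcal N(0,I_\nu)$ vectors, and $M_k=f_k(M_{k-1},X_k)$ takes at most $e^{\nu R_k}$ values. Write $\|V\|^2=E|V|^2/\nu$. Let $N$ be a standard normal vector independent of everything else. For $t>0$ define
$$J_t(V)=\frac2\nu I(V;V+\sqrt tN),\qquad F_t(V)=\|V\|^2-tJ_t(V).$$
The function $J_t$ is nonincreasing in $t$.

**Lemma 4.2.** *Let $V'$ be square-integrable, let $V=E[V'|\mathcal F]$, and let*
$$f(u)=\ln E\exp\big((\langle u,V\rangle-|V|^2/2)/t\big).$$
*Then*
$$F_t(V')-F_t(V)\ \ge\ \frac{2t}\nu E\big[f(V'+\sqrt tN)-f(V+\sqrt tN)\big]\ \ge\ 0 .$$

*Proof.* The quantity $\nu F_t(V)/2t$ is the relative entropy of $V+\sqrt tN$ with respect to $\sqrt tN$, and $e^f$ is the corresponding density ratio. The first inequality is therefore the nonnegativity of the relative entropy of $V'+\sqrt tN$ with respect to $V+\sqrt tN$. The second is Jensen's inequality, since $f$ is convex. All expectations are finite because $f$ is convex and $f(u)\le|u|^2/2t$. ∎

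Put $\hat S_0=0$ and
$$S_k=\hat S_{k-1}+X_k,\qquad \hat S_k=E[S_k|M_k],\qquad \delta_k=\|S_k-\hat S_k\|^2 .$$
By induction, $\hat S_k=E[X_1+\dots+X_k|M_k]$. Orthogonality gives $\delta_k=\|\hat S_{k-1}\|^2+1-\|\hat S_k\|^2$. Thus, as in [5], the normalized minimum mean squared error of the sum is
$$\delta=\frac1m\sum_k\delta_k=1-\frac{\|\hat S_m\|^2}{m}.$$

Set $\Lambda=\ln(m+1)$ and $t_k=m-k+2$, and define
$$P_k=J_1(S_k),\qquad e_k(t)=F_t(S_k)-F_t(\hat S_k),\qquad \mathcal E_k=\int_2^{t_k}e_k(t)\frac{dt}t .$$
Lemma 4.2 gives $e_k(t)\ge0$.

**Proposition 4.3.** *Every code for these Gaussian sources satisfies*
$$\sum_kP_k\ \ge\ m\big((1-\delta)\Lambda-2\big)+\sum_k\mathcal E_k,\tag{4}$$
$$2\sum_kR_k\ \ge\ \|\hat S_m\|^2\Lambda-3m.\tag{5}$$

*Proof.* Since $X_k$ is Gaussian and independent of $\hat S_{k-1}$,
$$J_t(S_k)=J_{t+1}(\hat S_{k-1})+\ln(1+1/t).\tag{6}$$
By the definition of $e_k$, we also have $J_t(\hat S_k)=J_t(S_k)-(\delta_k-e_k(t))/t$. Alternating the two identities gives
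$$J_t(S_k)=\ln\Big(1+\frac kt\Big)-\sum_{j<k}\frac{\delta_j-e_j(t+k-j)}{t+k-j}.$$

Use $P_k\ge\int_1^2J_t(S_k)\,dt$ and sum over $k$. The logarithms contribute at least $\ln((m+1)!)-m\ln2\ge m(\Lambda-2)$. For fixed $j$, the argument $t+k-j$ sweeps out $[2,t_j]$, and $\int_2^{t_j}dt/t\le\Lambda$. This proves (4).

For (5), note that
$$2R_k\ge\frac2\nu I(S_k+N;M_k)=P_k-\frac2\nu I(S_k;S_k+N|M_k)\ge P_k-\delta_k .$$
Sum over $k$, apply (4), and use $\delta\le1$. ∎

### B. Proof of Theorem 4.1

Fix a multiple $K$ of $p$, and divide the cascade into $K$ nearly equal segments. For a given code put
$$b_i=\frac2{m\ln m}\sum_{k\in\text{segment }i}R_k .$$
In case (a), $b_i$ tends to the integral of $r$ over the $i$th interval. In case (b), $\sum_ib_i\le b$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in the blocklength and the code.

*Step 1: Reduction to Gaussian sources.* Fix a large integer $\ell$. Given any values of $(\Theta_0,\Theta_\ell)$, the law of $\ell^{-1/2}\sum_{k=1}^{\ell}X_k$ is within quadratic Wasserstein distance $\eta_\ell$ of $\mathcal N(0,I)$, where $\eta_\ell\to0$. To see this, delete $\lceil\sqrt\ell\,\rceil$ terms at each end. The rest is asymptotically independent of the endpoints, which gives weak convergence. The squared norms are uniformly integrable, because this is true without conditioning and the conditioning events have probabilities bounded below.

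Let $m_0=\lfloor m/K\ell\rfloor-1$. In each segment take $m_0$ consecutive groups of $\ell$ encoders. There are $\ell$ possible offsets, and their sets of outgoing links are disjoint. Choose one for which the links leaving the groups have total rate at most $b_im\ln m/2\ell$. Only $O(K\ell)$ encoders are left over.

Let $\Xi$ consist, for all letters, of the hidden states at the group boundaries and the states and sources of the leftover encoders. Given $\Xi$, the groups are independent, and the law of each depends only on its two boundary states.

For each letter, couple the normalized sum of group $j$ to a vector $X_j'$ that is standard normal given those states, with mean squared error at most $\eta_\ell^2$. Use fresh randomness for each coupling. The $X'_j$ are then i.i.d. and independent of $\Xi$.

The coupling errors have mean zero. By mixing, any $h$ of them have a sum of second moment at most $ch\eta_\ell^2$, where $c$ depends only on the source. Hence at each point $j/p$, the path $\omega_m$ is within $O(\eta_\ell)+o(1)$ in $L^2$ of the normalized walk of the $Km_0$ vectors $X'_j$.

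An encoder that holds $\Xi$ and the $n$ letters of $X'_j$ can generate group $j$ from independent noise and simulate its encoders. The leftover encoders can be simulated from $\Xi$. Now fix $\Xi$ and the noise at their best values. The result is a deterministic code for $Km_0$ i.i.d. Gaussian sources. Its distortion exceeds the original by at most $O(\eta_\ell)+o(1)$.

*Step 2: A martingale.* Work with this Gaussian code, and select one letter uniformly at random. Let $T_i\sim\mathcal N(0,I_d/K)$ be the increment of its path over segment $i$. Let $\mathcal G_i$ be generated by the index of the letter and the messages $M_{m_0},\dots,M_{im_0}$. Put
$$\xi_i=E[T_i|\mathcal G_i],\qquad a_i=E[\xi_i\xi_i^T|\mathcal G_{i-1}],\qquad \Sigma_i=\operatorname{Cov}(T_i|\mathcal G_i).$$
Since $T_i$ is independent of $\mathcal G_{i-1}$,
$$E[\xi_i|\mathcal G_{i-1}]=0,\qquad 0\preceq a_i\preceq I/K,\qquad E[\Sigma_i|\mathcal G_{i-1}]=I/K-a_i .\tag{7}$$
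Also, $E|\xi_i|^4$ and $E\operatorname{tr}\Sigma_i^2$ are at most $E|T_i|^4=O(K^{-2})$.

Given its incoming message, segment $i$ is a cascade of $m_0$ Gaussian encoders. Apply (5) with $\nu=nd$ and average over that message. This gives
$$E\operatorname{tr}a_i\le\frac{b_i\,m\ln m/\ell+3dm_0}{Km_0\ln(m_0+1)}=b_i+o(1).\tag{8}$$
Let $W^K$ and $v^K$ be the polygonal paths whose increments over the $K$ intervals are $\xi_i$ and $a_i$.

*Step 3: The unexplained part is Gaussian.* The event that $M_{m_0},\dots,M_{Km_0}$ take prescribed values is a product of events on the separate segments. So, given $\mathcal G_K$, the $T_i$ are independent, with means $\xi_i$ and covariances $\Sigma_i$. The reproduction of the selected letter is $\mathcal G_K$-measurable.

Conditionally on $\mathcal G_K$, replace the vectors $T_i-\xi_i$ one at a time by independent $\mathcal N(0,\Sigma_i)$ vectors, as in Lindeberg's method. By Taylor's formula, the expected distortion changes by $O(\sum_iE|T_i-\xi_i|^3)=O(K^{-1/2})$.

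By (7), the sums $\sum_{i\le j}(\Sigma_i-I/K+a_i)$ form a martingale of $L^2$ norm $O(K^{-1/2})$. Hence the Gaussian sums can be replaced by $G_{v^K}$ at a further cost of $O(K^{-1/2})$. The original code therefore has distortion at least
$$Eg(W^K,v^K)-O(K^{-1/2})-O(\eta_\ell)-o(1).\tag{9}$$
The implied constants depend only on $\rho$ and the source.

*Step 4: The limit.* For each $K$, choose $\ell$ with $\eta_\ell\le1/K$. Then choose $m$ and a code whose distortion is within $1/K$ of the limit inferior. Take $m$ so large that the $o(1)$ terms, and in case (a) the errors in $b_i$, are below $K^{-2}$.

The paths $v^K$ are uniformly Lipschitz. Burkholder's inequality gives $E|W_y^K-W_x^K|^4\le c|y-x|^2$. So a subsequence of $(W^K,v^K)$ converges in law to a continuous pair $(W,v)$.

On the grid, $W^K$ and $W^K(W^K)^T-v^K$ are martingales. The fourth-moment bound carries both properties to the limit. Thus $W$ is a continuous martingale with $\langle W\rangle=v$. By (7) it is a policy, and by (8) it satisfies the constraint in (1) or (2). Since $g$ is bounded and continuous, (9) completes the proof. ∎

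## V. Special Cases

### A. Sum of Independent Gaussians

Let the $X_k$ be i.i.d. $\mathcal N(0,1)$, and let the decoder estimate $m^{-1/2}\sum_kX_k$ with mean squared error $D$. This distortion is unbounded, so we treat it directly. Let $R_{\rm avg}(m,D)$ and $R_{\max}(m,D)$ be the infima of $\frac1m\sum_kR_k$ and of $\max_kR_k$ over achievable rate vectors.

**Theorem 5.1.** *For every $m\ge2$ and $0<D<1$,*
$$R_0-7\le R_{\rm avg}(m,D)\le R_{\max}(m,D)\le R_0+3,$$
*where*
$$R_0=\frac{1-D}2\ln\Big(m\Big(\ln m+\frac1D\Big)\Big).$$

For $m=2$, the one-bit gap of [1] is smaller. The point here is that the gap depends on neither $m$ nor $D$.

#### 1) Inner bound

Put $u=1/(\ln m+1/D)$ and $\alpha=(1-D)/(1-u)<1$. Ignore a fraction $1-\alpha$ of the letters. On the others, each encoder rounds its source to the nearest multiple of $2\sqrt u$ and adds it to an integer counter. The rounding errors are independent, centered and at most $\sqrt u$ in size. The distortion is therefore at most $1-\alpha+\alpha u=D$.

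A counter has variance at most $m/u$, so its entropy is at most $\frac12\ln(2\pi e(m/u+1/12))$. Since $\alpha=1-D+\alpha u$ and $u\ln(m/u)\le1+1/e$, lossless block coding of the counters needs a rate below $R_0+3$. If an encoder fails, it sends a reserved index and the decoder outputs zero. The added distortion vanishes as $n\to\infty$.

#### 2) Outer bound

We use the notation of Section IV-A with $\nu=n$. Inequality (5) discards the terms $\mathcal E_k$, which measure distortion that is spent without making later messages cheaper. The next lemma shows that an encoder must either waste distortion in this way or pay for a fine quantizer.

**Lemma 5.2.** *For $m\ge2$ and every $k$,*
$$2R_k+\mathcal E_k\ge\Big(1+\frac{\ln\Lambda}\Lambda\Big)P_k-\kappa_k,\qquad \kappa_k=3+4\delta_k+\ln\Big(1+\frac m{t_k}\Big).$$

We need two known identities. For a square-integrable $V$, let $H_t=\operatorname{Cov}(V\mid V+\sqrt tN)/t$ and $\varphi(t)=E\operatorname{tr}H_t/\nu\in[0,1]$. The I-MMSE relation [10] and its derivative [11] state that
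$$-t\frac{d}{dt}J_t(V)=\varphi(t),\qquad t\varphi'(t)=\frac{E\operatorname{tr}H_t^2}\nu-\varphi(t).\tag{10}$$

*Proof of Lemma 5.2.* Write $S=S_k$ and $M=M_k$. We interpolate between $\hat S_k$ and $S$ by Eldan's stochastic localization [12], in its filtering form [13].

Let $O_s=sS+B_s$, where $B$ is an independent Brownian motion. Let $V_s$ and $\Gamma_s$ be the mean and covariance of $S$ given $M$ and $(O_{s'})_{s'\le s}$. Then $V_0=\hat S_k$. The filtering equation is $dV_s=\Gamma_s\,d\tilde B_s$ for a Brownian motion $\tilde B$, and $\Gamma_s$ is continuous for $s>0$. Put
$$\gamma(s)=E\operatorname{tr}\Gamma_s/\nu\le\min(\delta_k,1/s),\qquad C=\int_1^\Lambda\Big(\frac1s-\gamma(s)\Big)ds .$$

*Step 1: The rate.* By (6),
$$J_{1/s}(S)\ge P_k+\ln\frac{1+s}2\qquad(s\ge1).\tag{11}$$
The I-MMSE relation, applied conditionally on $M$, now gives
$$2R_k\ge\frac2\nu I(O_\Lambda;M)=J_{1/\Lambda}(S)-\int_0^\Lambda\gamma(s)\,ds\ge P_k-\ln2-\delta_k+C.\tag{12}$$

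*Step 2: The waste.* For $s\in[1,\Lambda]$ and $t\ge2$, let $U=V_s+\sqrt tN$ and $H=\operatorname{Cov}(V_s|U)/t$. Let $f$ be the function of Lemma 4.2 for $V=V_s$. Its Hessian at $U$ is $H/t$. For $s'>s$, that lemma and Itô's formula give
$$F_t(V_{s'})-F_t(V_s)\ge\frac t\nu E\int_s^{s'}\operatorname{tr}\big(\Gamma_y^2\,\nabla^2f(V_y+\sqrt tN)\big)dy .$$
Here one first stops the process to remove the local martingale term. By convexity, stopping can only lower the expectation of $f$. The stopping is then removed by monotone convergence.

By Fatou's lemma, the lower right derivative of $s\mapsto F_t(V_s)$ is at least $E\operatorname{tr}(\Gamma_s^2H)/\nu$. This function is nondecreasing and lies between $F_t(\hat S_k)$ and $F_t(S)$. Hence
$$e_k(t)\ge\frac1\nu\int_1^\Lambda E\operatorname{tr}(\Gamma_s^2H)\,ds.\tag{13}$$

Let $Q=I-(I-H)_+^2$, where $(\cdot)_+$ is the positive part of a symmetric matrix. Checking eigenvalues shows that
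$$0\preceq Q\preceq I,\qquad 2H-H^2\preceq Q\preceq2H .$$
Since $\operatorname{tr}((\Gamma_s-I/\Lambda)^2Q)\ge0$,
$$\operatorname{tr}(\Gamma_s^2H)\ge\tfrac12\operatorname{tr}(\Gamma_s^2Q)\ge\frac{\operatorname{tr}(\Gamma_sQ)}\Lambda-\frac\nu{2\Lambda^2}.\tag{14}$$

*Step 3: The overlap of $\Gamma_s$ and $Q$.* Let $\bar q=E\operatorname{tr}Q/\nu$ and $N'=B_s/\sqrt s$. The matrix $Q$ is a function of $U$, and $V_s$ remains the conditional mean of $S$ when $U$ is added to the conditioning. Comparing it with the estimator $O_s/s$ gives
$$E\operatorname{tr}(\Gamma_s(I-Q))\le\frac1sE\big[N'^T(I-Q)N'\big].$$

The vector $U$ says little about $N'$. Since $N'$ is independent of $M$,
$$I(N';U)\le I(N';U|M)\le I(V_s;U|M)\le\frac{\nu\delta_k}{2t}.$$
For a fixed matrix $0\preceq\Pi\preceq I$ and $0<\lambda\le1/4$,
$$\ln E\exp\big(\lambda(N'^T\Pi N'-\operatorname{tr}\Pi)\big)\le2\lambda^2\nu .$$
Apply the variational formula for relative entropy conditionally on $U$, with $\Pi=I-Q$ and $\lambda=1/(4\sqrt t)$. The result is
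$$\frac1\nu E\big[N'^T(I-Q)N'\big]\le1-\bar q+\frac{2\delta_k+1/2}{\sqrt t}.$$
Therefore
$$\frac{E\operatorname{tr}(\Gamma_sQ)}\nu\ge\frac1s\Big(\bar q-\frac{2\delta_k+1/2}{\sqrt t}\Big)-\Big(\frac1s-\gamma(s)\Big).\tag{15}$$

*Step 4: Summing over scales.* By $Q\succeq2H-H^2$ and (10), applied to $V_s$, we have $\bar q\ge\varphi-t\varphi'$. Thus
$$\int_2^{t_k}\bar q\,\frac{dt}t\ge J_2(V_s)-J_{t_k}(V_s)-1 .$$
Equation (10) and Lemma 4.2 give $J_2(V_s)\ge J_1(V_s)-\ln2\ge P_k-\delta_k-\ln2$. Since $\|V_s\|^2\le m$, we also have $J_{t_k}(V_s)\le\ln(1+m/t_k)$. Using $\int_2^\infty t^{-3/2}dt=\sqrt2$, we find
$$\int_2^{t_k}\Big(\bar q-\frac{2\delta_k+1/2}{\sqrt t}\Big)\frac{dt}t\ge P_k-\kappa_k .$$

Combine this with (13)–(15). Because $1/s-\gamma(s)\ge0$ and $\int_2^{t_k}dt/t\le\Lambda$,
$$\mathcal E_k\ge\frac{\ln\Lambda}\Lambda(P_k-\kappa_k)-C-\frac12 .$$
Adding (12) cancels $C$. The lemma follows from $0\le(\ln\Lambda)/\Lambda\le1/e$ and $\kappa_k/e+\ln2+\delta_k+\frac12\le\kappa_k$. ∎

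We now finish the proof of Theorem 5.1. Let $\bar R=\frac1m\sum_kR_k$. We have $\sum_k\kappa_k\le7m+\ln\binom{2m}m\le9m$. Sum Lemma 5.2 over $k$ and apply (4), whose last term absorbs $\sum_k\mathcal E_k$. This gives
$$2\bar R\ge(1-\delta)(\Lambda+\ln\Lambda)-12.\tag{16}$$

Separately, (11) and the Gaussian maximum entropy bound give, for $s\geq 1$,
$$2R_k\ge\frac2\nu I(O_s;M_k)\ge P_k+\ln\frac{1+s}2-\ln(1+s\delta_k).$$
Let $s\to\infty$, sum over $k$, and use (4) and Jensen's inequality. The result is
$$2\bar R\ge(1-\delta)\Lambda+\ln(1/\delta)-3.\tag{17}$$

Both bounds are continuous and decreasing in $\delta$, so they hold with $D$ in place of $\delta$. Since $\ln(\ln m+1/D)\le\ln2+\max\{\ln\Lambda,\ln(1/D)\}$, one of (16) and (17) yields $\bar R\ge R_0-7$. ∎

### B. Computing a Function of the Sum

Return to the sources and distortions of Section II. Suppose $d=1$ and $\rho$ depends only on $\omega(1)$. With $N$ standard normal, define
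$$\psi(w,t)=\inf_zE\rho(w+\sqrt{1-t}\,N,z).$$

**Corollary 5.3.** *In this setting, at sum-rate $\frac b2m\ln m$ with $b>0$, the least distortion converges to*
$$\inf\{E\psi(B_\tau,\tau):\ \tau\le1,\ E\tau\le b\},$$
*where $\tau$ ranges over stopping times of filtrations in which $B$ is a Brownian motion.*

*Proof.* By the Dambis–Dubins–Schwarz theorem [9, Sec. 3.4], every policy has the form $W_x=B_{\langle W\rangle_x}$ on an extended space, and $\tau=\langle W\rangle_1\le1$ is a stopping time. Conversely, $W_x=B_{x\wedge\tau}$ is a policy. Apply Theorem 2.1(b). ∎

To first order, then, each letter needs only one switch from counting to forwarding, made at a position that depends on the data.

### C. Majority

Let the $X_k$ be independent fair signs, and let $\rho(\omega,z)=\mathbf 1\{z\,\omega(1)\le0\}$ for $z=\pm1$. By Corollary 5.3, the least error probability at sum-rate $\frac b2m\ln m$ converges to
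$$P_e(b)=\inf_{\tau\le1,\ E\tau\le b}E\,\Phi\Big(-\frac{|B_\tau|}{\sqrt{1-\tau}}\Big),$$
where $\Phi$ is the standard normal distribution function.

**Corollary 5.4.** *As $b\to0$, $P_e(b)=\frac12-\sqrt{b/2\pi}+O(b)$.*

*Proof.* For an absolute constant $c$,
$$\Phi\big(|w|/\sqrt{1-t}\big)\le\Phi(|w|)+ct\le\tfrac12+|w|/\sqrt{2\pi}+ct .$$
The first inequality holds because the $t$-derivative is uniformly bounded for $t\le\frac12$, and it is trivial for $t>\frac12$. Since $E|B_\tau|\le\sqrt{E\tau}\le\sqrt b$, this gives the lower bound on $P_e$.

For the upper bound, stop at time 1 or on leaving $(-\sqrt b,\sqrt b)$, whichever comes first. The exit time has mean $b$, so the exit comes first with probability at least $1-b$. Hence $\frac12-P_e(b)\ge(1-b)(\Phi(\sqrt b)-\frac12)$. ∎

Letting $m\to\infty$ first, a small advantage $\varepsilon$ over guessing thus costs $(\pi+O(\varepsilon))\,\varepsilon^2\ln m$ nats per link on average. If $\tau$ must be independent of $B$, as in time-sharing among fixed sets of voters, the advantage is $E\arcsin(\sqrt\tau)/\pi\le\sqrt b/\pi+O(b)$. As $\varepsilon\to0$, such schemes need $\pi/2$ times the optimal rate.
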